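\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\ka}{k_{\mathrm{acc}}}
\newcommand{\kr}{k_{\mathrm{rob}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\title{Accuracy Plus Robustness:\\ The Exact Size of Cardinality Sketches under Adaptive Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A MinHash sketch with $k$ registers estimates the cardinality of a set with relative error about $1/\sqrt{k}$. The standard estimators, which attain this accuracy, are broken by a linear number of adaptive queries. Less accurate estimators can withstand a quadratic number. We ask whether the same registers can supply both accuracy and robustness, and show that they cannot: the two costs add. The sketch size needed for root mean squared relative error $\epsilon$ on non-adaptive queries and $\alpha$ over $r$ adaptive queries is
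\[
(1+o(1))\left(\frac{1}{\epsilon^2}+\frac{1}{\alpha}\sqrt{\frac{r\ln(1/\alpha)}{2}}\right),
\]
when $\alpha\to0$ and $r$ is superlinear in this size. The lower bound is an efficient attack on every composable sketch that retains a sample of keys, with any estimator. The matching upper bound holds in the model of Ahmadian and Cohen, where the estimator has unbounded computation and learns each query set after answering it. The published bounds determine even the second term alone only up to polylogarithmic factors.
\end{abstract}

\section{Introduction}

A cardinality sketch replaces a set $U$ of keys from a universe $\cU$ by a short summary $S_\rho(U)$ from which $|U|$ can be estimated. The common designs are MinHash sketches~\cite{FM85,C97,FFGM07}. They use randomness $\rho$ to prioritize the keys and keep $k$ keys of $U$, or information derived from those keys. These sketches are \emph{composable}: sketches made with the same $\rho$ can be merged into the sketch of the union. A system therefore keeps $\rho$ fixed while a \emph{query response} (QR) algorithm receives sketches of sets $U_1,\ldots,U_r$ and returns estimates $a_1,\ldots,a_r$.

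When the queries are fixed in advance, the usual guarantee bounds the normalized root mean squared error (NRMSE) of each answer:
\begin{equation}\label{acc:eq}
\E\big[(a_t-|U_t|)^2\big]\le\epsilon^2|U_t|^2 .
\end{equation}
The standard estimators achieve this with $k\approx1/\epsilon^2$. When queries depend on earlier answers, they can become correlated with $\rho$. We then ask that, with high probability and however the queries are chosen,
\begin{equation}\label{rob:eq}
\frac1r\sum_{t=1}^r\left(\frac{a_t-|U_t|}{|U_t|}\right)^2\le\alpha^2 .
\end{equation}

Ahmadian and Cohen~\cite{AC24} found two levels of vulnerability. The standard estimators, which make optimal use of the sketch, are compromised by a single batch of $O(k)$ queries. Arbitrary estimators are compromised by $\tilde O(k^2)$ queries, and some estimators last about that long~\cite{HKMMS20}.

A deployed system has reason to want something in between. Most of its workloads are benign, and on those it should be nearly as accurate as the standard estimator. It should also remain useful when attacked. The obvious design gives each goal its own registers. This looks wasteful, since every register carries information on the cardinality, and one may hope that a sketch large enough for each goal separately suffices for both. \emph{Can the same registers serve both purposes?} A maximum and a sum differ by at most a factor of two, so an answer requires bounds with exact leading constants.

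\subsection*{Contributions and Overview}

We consider \emph{sampling sketches}, the composable sketches that retain at most $k$ keys of the input. They include all MinHash types. As in~\cite{AC24}, the QR algorithm knows $\rho$, has unbounded computation, and is shown each query set after it responds. We call it \emph{accurate} if it satisfies~\eqref{acc:eq} on non-adaptive queries and \emph{robust} if it satisfies~\eqref{rob:eq} with probability $1-o(1)$ against every attacker. Section~\ref{prelim:sec} has the formal definitions. Let
\[
\ka:=\frac1{\epsilon^2},\qquad \kr:=\frac1\alpha\sqrt{\frac{r\ln(1/\alpha)}2},\qquad K:=\ka+\kr .
\]

\begin{theorem}[Exact sketch size]\label{main:thm}
Fix $\gamma\in(0,1)$, and let $\epsilon,\alpha,r$ vary so that $\alpha\to0$ and $r/K\to\infty$.
\begin{itemize}
\item[(i)] If $|\cU|/K\to\infty$, then no sampling sketch of size at most $(1-\gamma)K$ has a QR algorithm that is both accurate and robust.
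\item[(ii)] For every finite $\cU$, a combination of MinHash sketches of total size at most $(1+\gamma)K$ has a QR algorithm that is both accurate and robust.
\end{itemize}
\end{theorem}

The theorem gives the tradeoff between the two kinds of estimators in~\cite{AC24}. Suppose that an estimator gives up a fixed fraction $\eta\in(0,1)$ of the statistical efficiency of a sketch of size $k$, so that $\epsilon^2=1/((1-\eta)k)$. For $k\ll r\ll k^2$, the smallest error it can have under attack is
\begin{equation}\label{tradeoff:eq}
\alpha=(1+o(1))\,\frac{\sqrt{r\ln(k^2/r)}}{2\eta k}.
\end{equation}
With no accuracy requirement, the same formula holds with $\eta=1$. At a given $\alpha$, the estimator thus supports an $\eta^2$ fraction of the largest possible number of queries. For example, an NRMSE that is $10\%$ above $1/\sqrt k$ buys about $3\%$ of that number.

The proof has three parts.
\begin{itemize}
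\item In Section~\ref{single:sec} we show that accuracy uses up registers. After one batch of random queries to any accurate QR algorithm, the attacker can choose sets on which the sketch has effective size about $k-\ka$.

\item In Section~\ref{adaptive:sec} we give a multiplicative weights attack that forces error $\alpha$ whenever the effective size is below $\kr$ by a constant fraction. This part applies to every union-composable sketch. It strengthens the bound $k=\Omega(\sqrt r/\alpha)$ of~\cite{CNSSS26} by an unbounded factor.

\item In Section~\ref{defense:sec} we give a matching QR algorithm. It weights each sampled key by the inverse of the attacker's posterior expectation for that key, and adds Gaussian noise. It handles queries of all sizes, with no dependence on the size of the universe.
\end{itemize}

The attacks are efficient and apply in particular to estimators that see only sketches. Our QR algorithm does use the past query sets, and we do not claim that it is efficient. Its role is to show that no attack in this model does better than ours.

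\section{Related Work}

Hassidim et al.~\cite{HKMMS20} used differential privacy to obtain robust sketches of size $\tilde O(\sqrt r/\alpha^2)$. Cohen, Singhal, and Stemmer~\cite{CSS25} replaced $r$ by the number of queries in which a key participates, through a reduction to adaptive data analysis. Gribelyuk et al.~\cite{GLL26} showed that $\tilde O(\sqrt r/\alpha+1/\alpha^2)$ samples suffice for $r$ adaptive statistical queries. Their bound carries over to $k$-mins sketches without disclosure of the query sets~\cite{CNSSS26}. On the attack side, the closest work is the revised version of Cohen et al.~\cite{CNSSS26}. It forces error $\Omega(\alpha)$ on any union-composable sketch with $O(1+\alpha^2k^2)$ queries, even from one-bit responses, and shows that this is optimal for attacks that build a mask. All these results use one accuracy parameter for adaptive and non-adaptive queries.

We borrow several ideas. Our first batch follows the scoring attack of~\cite{AC24}. Base sets and determining pools are from~\cite{CNSSS26}, and the counting behind them goes back to the sampling lemma~\cite{GW01}. Lemma~\ref{score:lem} is a form of the fingerprinting lemma~\cite{SU15,BSU17,CWZ23}. Lemma~\ref{visible:lem}(b,c) is an analogue of the O'Donnell--Servedio inequality~\cite{OS07} and of the variance identity for Poisson hulls~\cite{LM25}. A square root of a logarithm also appears in lower bounds for approximate differential privacy~\cite{SU16}. Cohen and Stemmer~\cite{CS26} attack $\ell_2$ sketches with matrix multiplicative weights.

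On the defense side, inverse probability weighting is due to Horvitz and Thompson~\cite{HT52}. Checking one estimate against an independent one underlies the reusable holdout~\cite{DFH15} and the protection proposed for HyperLogLog in~\cite{RT20}. Lemma~\ref{scale:lem} combines bounded noise~\cite{DK22} with the leave-one-out information bound of Feldman and Steinke~\cite{FS18}.

\section{Preliminaries}\label{prelim:sec}

\subsection{Composable Sampling Sketches}

\begin{definition}[Sampling sketch]
A \emph{sampling sketch of size $k$} is a distribution over maps $S=S_\rho$ such that for all $U,V\subseteq\cU$,
\[
S(U)\subseteq U,\qquad |S(U)|\le k,\qquad S(U\cup V)=S\big(S(U)\cup S(V)\big).
\]
\end{definition}

A \emph{bottom-$k$} sketch keeps the $k$ keys of smallest hash value. A \emph{$k$-mins} sketch keeps the minimizer of each of $k$ independent hash functions. A \emph{$k$-partition} sketch keeps the minimizer in each of $k$ random parts. Hash values are $\mathsf{Exp}[1]$ variables and can be read from $\rho$. Our lower bounds also cover functions of these sketches, such as HyperLogLog. The standard $k$-mins estimate is $k-1$ divided by the sum of the minima. Since this sum has a Gamma distribution, the estimate has NRMSE $1/\sqrt{k-2}$, and its relative error exceeds $y\in(0,1)$ with probability $O(e^{-\Omega(y^2k)})$.

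We use two consequences of the definition:
\begin{align}
S(U)\subseteq V\subseteq U&\ \Longrightarrow\ S(V)=S(U),\label{sandwich:eq}\\
V\subseteq U&\ \Longrightarrow\ S(U)\cap V\subseteq S(V).\label{heredity:eq}
\end{align}
For the first, $S(S(U))=S(U)$, and so $S(V)=S(V\cup S(U))=S(S(V)\cup S(U))=S(U)$. For the second, $S(U)\subseteq S(V)\cup S(U\setminus V)$. By~\eqref{sandwich:eq}, the union of several sampling sketches is a sampling sketch, and it determines each component.

Fix a ground set $N\subseteq\cU$ of $n$ keys. The \emph{pool} of $H\subseteq N$ is
\[
P(H):=\{x\in N\setminus H: S(H\cup\{x\})\ne S(H)\}.
\]
By composability, a key that does not change the sketch of $H$ does not change the sketch of any superset. Thus $P(H)$ shrinks as $H$ grows, and for $V\subseteq N$,
\begin{equation}\label{pool:eq}
S(H\cup V)=S\big(H\cup(V\cap P(H))\big).
\end{equation}

\subsection{Attack Setup}

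In round $t$, the attacker chooses $U_t$ using the earlier answers and its own coins. The QR algorithm chooses $a_t$ using $\rho$, the sketch $S(U_t)$, the sets $U_1,\ldots,U_{t-1}$, and its own state and coins. It may be tailored to our attack.

\begin{definition}[Accuracy and robustness]
A QR algorithm is \emph{accurate} if~\eqref{acc:eq} holds for every fixed sequence $U_1,\ldots,U_r$ and every $t$. It is \emph{robust} if~\eqref{rob:eq} holds with probability $1-o(1)$, uniformly over attackers. Probabilities are over $\rho$ and all coins. Empty queries are omitted from the sum in~\eqref{rob:eq}.
\end{definition}

\paragraph{Notation.}
Limits are as in Theorem~\ref{main:thm}, and $\Lambda:=\ln(1/\alpha)$. With $\omega:=r/\kr\to\infty$, we have $\alpha^2\kr=\omega\Lambda/2$ and $r=\omega^2\Lambda/(2\alpha^2)$. Hence
\begin{equation}\label{regime:eq}
\alpha^2\kr\to\infty,\qquad \ln r=o(\alpha^2\kr),\qquad \Lambda=o(r),\qquad r=o(\kr^2).
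\end{equation}
Throughout, $\delta>0$ is a sufficiently small constant that depends only on $\gamma$. The notation $O(\delta)$ hides an absolute constant, and all other asymptotic notation may depend on $\delta$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. We write $Y=o_P(y)$ when $Y/y\to0$ in probability.

We write $[y]_M$ for $y$ clipped to $[-M,M]$, and $f(Y):=\sum_{x\in Y}f_x$ for a vector $f$. A set is \emph{sampled at rate $q$} if it contains each key of $N$ independently with probability $q$. When a key $x$ is placed in $U$ with probability $p_x$, its \emph{score} is
\[
s_x:=\frac{\one[x\in U]-p_x}{p_x(1-p_x)}.
\]
In the attacks, $N$ is any ground set with $n/K\to\infty$.

\section{Single-Batch Attack on Accurate Estimators}\label{single:sec}

Algorithm~\ref{expose:alg} issues independent random queries. It correlates the presence of each key with the error of the answer and returns the set $X$ of keys with a noticeable correlation. We call these keys \emph{exposed}. Since the queries are non-adaptive, an accurate QR algorithm must answer them with NRMSE $\epsilon$.

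\begin{algorithm2e}[ht]
\caption{Expose the keys used for accuracy}\label{expose:alg}
\DontPrintSemicolon
\lIf{$\ka<\delta K$}{\Return{$X=\emptyset$}}
$r_1\gets\lceil\delta r\rceil$; $C_x\gets0$ for all $x\in N$\;
\For{$t=1,\ldots,r_1$}{
Draw $q$ uniformly from $[\delta,\delta+\delta^2]$ and sample $U$ at rate $q$\;
Query $U$, receive $a$, and set $Z\gets[a/n-q]_\epsilon$\;
$C_x\gets C_x+Zs_x/r_1$ for all $x\in N$\;
}
\Return{$X=\{x\in N: C_x\ge\delta^5/K\}$}
\end{algorithm2e}

The pool of a set sampled at rate $\delta$ has at most about $k/\delta$ keys. Setting the exposed keys aside replaces $k$ by $k-\ka$.

\begin{theorem}[Utility of Algorithm~\ref{expose:alg}]\label{expose:thm}
Run Algorithm~\ref{expose:alg} against an accurate QR algorithm for a sampling sketch of size $k\le K$. Then sample $H$ independently at rate $\delta$. With probability at least $\delta-o(1)$,
\[
|X|\le\delta n\qquad\text{and}\qquad \delta\,|P(H)\setminus X|\le k-\ka+O(\delta)K .
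\]
\end{theorem}

\paragraph{Analysis Highlights.}
The proof is in Appendix~\ref{expose:app}. Because the answers track $q$, the influences of the keys on the answer sum to about one. Essentially $O(K)$ keys have any influence, and the batch detects influences of order $1/K$. So the exposed keys carry nearly all of it. Next, a key influences the answer only when it would enter the sketch. An orthogonality argument then shows that variance $\epsilon^2$ requires about $\ka$ exposed keys in an average sketch. This leaves room for only $k-\ka$ others. Harris's inequality turns this statement about averages into a bound for almost every $H$.

\section{Adaptive Attack on General QR}\label{adaptive:sec}

Algorithm~\ref{mw:alg} queries unions of a fixed base set $H$ with random subsets of a disjoint set $R$. Each key of $R$ has a weight. In each round, the attacker shifts the expected cardinality by a secret amount and divides this shift among the keys in proportion to their weights. It then lowers the weights of the keys whose membership agrees with the sign of the error.

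\begin{algorithm2e}[ht]
\caption{Multiplicative weights attacker}\label{mw:alg}
\DontPrintSemicolon
\KwIn{Disjoint sets $H,R$}
$m\gets|R|$; $A\gets|H|+m$; $w_x\gets1$ for all $x\in R$\;
$\beta\gets(1-2\delta)\kr/r$; $M\gets\alpha/\delta$; $W\gets\alpha^{-(1-\delta)}$\;
\For{$t=1,\ldots,r-\lceil\delta r\rceil$}{
Draw $\theta$ uniformly from $[-M/\delta,M/\delta]$\;
Form $U$ from $H$ by adding each $x\in R$ independently with probability $p_x=\frac12+\theta Aw_x/w(R)$\;
Query $U$, receive $a$, and set $Z_t\gets\big[(a-|H|-m/2)/A-\theta\big]_M$\;
\ForEach{$x\in R$}{
$w_x\gets w_x(1-\beta Z_ts_x)$\;
\lIf{$w_x>W$}{$w_x\gets0$ (the weight is \emph{discarded})}
}
\lIf{$\sum_{i\le t}Z_i^2\ge(1+\delta)r\alpha^2$ or $|w(R)-m|>\delta m$}{\textbf{stop}}
}
\end{algorithm2e}

\begin{theorem}[Utility of Algorithm~\ref{mw:alg}]\label{mw:thm}
Let $m\ge\delta A/2$ and $m/\kr\to\infty$. Let $S$ be a fixed map for which $S(H\cup V)$, for $V\subseteq R$, depends only on $V\cap P$, where $P\subseteq R$ and
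\[
|P|\le(1-6\delta)\,\kr\,m/A .
\]
Then against every QR algorithm, w.h.p.\ the squared relative errors on the queries of Algorithm~\ref{mw:alg} sum to more than $r\alpha^2$.
\end{theorem}

\subsection{Proof Overview}

The details are in Appendix~\ref{mw:app}. A key outside $P$ cannot affect the answer, so its weight is a martingale. The total weight therefore stays near $m$ until the cap $W$ starts to matter. That happens only when the squared errors sum to about $\Lambda/(2\beta^2)\approx r\alpha^2$. Until then, answers that track $\theta$ make the weight of $P$ fall by about $\beta m/A$ per round, however little of it remains. Over $r$ rounds this would remove about $\kr m/A$, which is more than $P$ started with. The errors must therefore accumulate first.

\begin{proof}[Proof of Theorem~\ref{main:thm}(i)]
Let $k\le(1-\gamma)K$ and let the QR algorithm be accurate. Run Algorithm~\ref{expose:alg} and sample $H$ at rate $\delta$. With probability at least $\delta-o(1)$, we have $|H|=(1+o(1))\delta n$, $|X|\le\delta n$, and
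\begin{equation}\label{residual:eq}
\delta|P(H)\setminus X|\le\kr-(\gamma-O(\delta))K\le(1-\gamma/2)\kr .
\end{equation}
Let $R$ be a uniform subset of $N\setminus(H\cup X)$ of size $m=\lfloor\delta^2n\rfloor$, and let $P=R\cap P(H)$. Then $A=(1+O(\delta))\delta n$ and $m\ge\delta A/2$. The variable $|P|$ is hypergeometric with mean at most $(1+O(\delta))(1-\gamma/2)\kr m/A$ and variance $O(\kr)$. So w.h.p.\ $|P|\le(1-6\delta)\kr m/A$. By~\eqref{pool:eq}, Theorem~\ref{mw:thm} applies conditionally on the history so far. The two algorithms issue at most $r$ queries together, and further queries cannot reduce the sum of errors. Thus~\eqref{rob:eq} fails with probability at least $\delta-o(1)$.
\end{proof}

The second attack does not need the sketch to be a sample. A map is \emph{union-composable of rank at most $k$} if $S(U)$ and $S(V)$ determine $S(U\cup V)$, and every set has a subset of at most $k$ keys with the same sketch. This includes all union-composable maps into $k$ bits~\cite{CNSSS26}.

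\begin{theorem}[All composable sketches]\label{composable:thm}
Fix $\gamma\in(0,1)$, and let $\alpha\to0$, $r/\kr\to\infty$, and $|\cU|/\kr\to\infty$. There is an attack that violates~\eqref{rob:eq} w.h.p.\ for every union-composable map of rank at most $(1-\gamma)\kr$ and every QR algorithm.
\end{theorem}

The proof is in Appendix~\ref{composable:app}. Together with Theorem~\ref{main:thm}(ii) for $\epsilon=1$, it gives~\eqref{tradeoff:eq} for $\eta=1$.

\section{A Matching Query Response Algorithm}\label{defense:sec}

We first build a robust estimator and then make it accurate. MinHash sketches recognize the empty set, so we answer empty queries with $0$ and ignore them. Set
\[
\sigma:=(1+5\delta)\alpha\kr,\qquad \kappa:=(1+\delta)\sigma/\alpha,\qquad k_0:=\lceil\delta K\rceil,\qquad k_2:=\lceil(1+2\delta)\kappa\rceil .
\]
The robust estimator uses a bottom-$k_2$ sketch and an independent $k_0$-mins sketch. The latter selects a hash threshold $\tau_t$ that suits the size of the query.

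\begin{lemma}[Choosing the threshold]\label{scale:lem}
There is a randomized rule that maps the $k_0$-mins sketch of $U_t$ to a value $\tau_t$ in a fixed geometric grid, with the following properties.
\begin{itemize}
\item[(a)] Against every attacker, w.h.p.\ it agrees in all $r$ rounds with an idealized rule that also sees $U_t$ and always satisfies $\kappa\le\tau_t|U_t|\le(1+\delta)\kappa$.
\item[(b)] For a fixed query, $\E\big[(\kappa/(\tau_t|U_t|))^4\big]=O(1)$.
\end{itemize}
\end{lemma}

We view the bottom-$k_2$ hash value of each key as the first point of a unit rate Poisson process on $(0,\infty)$. These processes are independent and are part of $\rho$. The grid values in $[\kappa/|\cU|,(1+\delta)\kappa]$, together with $0$, are the endpoints of finitely many consecutive intervals. A \emph{cell} is a product $z=\{x\}\times I$ of a key and one of these intervals. Let $\mu_z$ be the length of $I$ and let $\xi_z$ be the number of points of $x$ in $I$. The counts $\xi_z$ are independent Poisson variables with means $\mu_z$.

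Let $Q_t$ be the set of cells that make up $U_t\times(0,\tau_t]$. Since $\mu(Q_t)=\tau_t|U_t|$, it suffices to estimate $\mu(Q_t)$. Algorithm~\ref{qr:alg} does so.

\begin{algorithm2e}[ht]
\caption{Robust estimator, round $t$}\label{qr:alg}
\DontPrintSemicolon
Obtain $\tau_t$ from Lemma~\ref{scale:lem}\;
$D_t\gets$ the cells that belong to at least $\delta r$ of $Q_1,\ldots,Q_{t-1}$\;
$b_t(z)\gets\one[z\in Q_t]-\frac12\one[z\in D_t]$; \ $u_t(z)\gets b_t(z)/\max\{\pi_{t-1}(z),\delta\}$\;
$y_t\gets\frac12\mu(D_t)+\langle\xi,u_t\rangle+\sigma G_t$, for a fresh $G_t\sim\mathcal N(0,1)$\;
Clip $y_t$ to $[0,2\kappa]$, divide by $\tau_t$, and report the result\;
When $U_t$ is disclosed, compute $\pi_t$ from~\eqref{posterior:eq}, using the unclipped $y_t$\;
\end{algorithm2e}

Here $\pi_0\equiv1$, and with expectations over an independent copy $\xi'$ of the counts,
\begin{equation}\label{posterior:eq}
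\pi_t(z):=\frac{\E[\xi'_z\,\mathcal L_t(\xi')]}{\mu_z\,\E[\mathcal L_t(\xi')]},\qquad
\mathcal L_t(\xi'):=\prod_{i\le t}\exp\left(-\frac{(y_i-\frac12\mu(D_i)-\langle\xi',u_i\rangle)^2}{2\sigma^2}\right).
\end{equation}
Thus $\mu_z\pi_t(z)$ is the posterior mean of $\xi_z$ for someone who has seen $y_1,\ldots,y_t$.

The inner product $\langle\xi,u_t\rangle$ involves only cells that contain a point. The algorithm evaluates it with $U_t$ replaced by its bottom-$k_2$ sketch, which gives the correct value whenever $\xi(Q_t)\le k_2$. If $\tau_t$ ever falls outside $[\kappa/|\cU|,(1+\delta)\kappa]$, the algorithm reports $0$ from then on.

\begin{theorem}[Utility of Algorithm~\ref{qr:alg}]\label{qr:thm}
Against every attacker, w.h.p.\ the root mean squared relative error of Algorithm~\ref{qr:alg} over $r$ queries is at most $(1+o(1))\alpha/(1+\delta)$.
\end{theorem}

\paragraph{Analysis Highlights.}
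The proofs are in Appendix~\ref{qr:app}. Division by $\pi_{t-1}$ makes the answer unbiased given everything the attacker knows, except for cells with $\pi_{t-1}(z)<\delta$. We show that these cells have total measure $o(\sigma)$. Centering the frequently queried cells at $1/2$ halves the step size of their likelihood ratios, which is needed for the exact constant. The posterior is not a product distribution, so we bound the variance indirectly. A query of large variance moves $\pi_t$ by a large amount, and the total movement of $\pi_t$ is small.

\begin{proof}[Proof of Theorem~\ref{main:thm}(ii)]
Add two more independent components: a $k_1$-mins sketch with $k_1=\lceil\ka+\delta K\rceil$, and a $k_0$-mins sketch that serves as a check. The total size is $k_1+k_2+2k_0=(1+O(\delta))K$. Let $a'_t$ and $a''_t$ be the standard estimates from these two components. Run Algorithm~\ref{qr:alg} on all queries, but report $a'_t$ as long as $|a'_t/a''_t-1|\le\delta\alpha/2$. From the first round in which this test fails, \emph{switch} to reporting the answers of Algorithm~\ref{qr:alg}.

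On $r$ queries that are independent of it, either component has all its estimates within a factor $1\pm\delta\alpha/5$, except with probability $O(re^{-\Omega(\alpha^2K)})$. This is $o(r^{-2})$ by~\eqref{regime:eq}.

\emph{Robustness.} Until the switch, the queries coincide with those of an execution that always reports $a'_t$. Those queries are independent of the check component. So w.h.p.\ all answers before the switch have relative error at most $\delta\alpha$. Theorem~\ref{qr:thm} applies to the attacker that simulates the two added components. Hence w.h.p.\ the left side of~\eqref{rob:eq} is at most $\delta^2\alpha^2+(1+o(1))\alpha^2/(1+\delta)^2<\alpha^2$.

\emph{Accuracy.} On a fixed sequence, a switch has probability $o(r^{-2})$. The answer of Algorithm~\ref{qr:alg} lies in $[0,2\kappa/\tau_t]$, so its relative error has a bounded fourth moment by Lemma~\ref{scale:lem}(b). By Cauchy--Schwarz, the squared NRMSE is at most $1/(k_1-2)+o(1/r)$. This is at most $\epsilon^2$, because $1/\ka-1/(k_1-2)=\Omega(1/K)$.
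\end{proof}

\section{Conclusion}

Once the number of queries is superlinear, each register of a sampling sketch serves either accuracy on ordinary workloads or robustness to attack. Dividing the registers between the two purposes is asymptotically optimal, and we determined how many each purpose needs.

Three questions remain. We do not know whether an estimator that never sees the query sets can attain the same constant. Our proof that the costs add uses the sampling structure, and it may fail for other composable maps. Finally, our bounds are accurate to $o(K)$ registers, so they do not describe the passage to linear attacks as the efficiency loss $\eta$ tends to zero.

\begin{thebibliography}{99}\small
\bibitem{AC24} S. Ahmadian and E. Cohen. Unmasking vulnerabilities: Cardinality sketches under adaptive inputs. \emph{ICML}, 2024. arXiv:2405.17780.
\bibitem{BSU17} M. Bun, T. Steinke, and J. Ullman. Make up your mind: The price of online queries in differential privacy. \emph{SODA}, 2017.
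\bibitem{CWZ23} T. T. Cai, Y. Wang, and L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.
\bibitem{C97} E. Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{J. Comput. Syst. Sci.}, 55, 1997.
\bibitem{CNSSS26} E. Cohen, J. Nelson, T. Sarl\'os, M. Singhal, and U. Stemmer. One attack to rule them all: Tight quadratic bounds for adaptive queries on cardinality sketches. arXiv:2411.06370, revised version. Preliminary version in \emph{SODA}, 2026.
\bibitem{CSS25} E. Cohen, M. Singhal, and U. Stemmer. Breaking the quadratic barrier: Robust cardinality sketches for adaptive queries. arXiv:2502.05723, 2025.
\bibitem{CS26} E. Cohen and U. Stemmer. No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008, 2026.
\bibitem{DK22} Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. \emph{COLT}, 2022.
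\bibitem{DFH15} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015.
\bibitem{FS18} V. Feldman and T. Steinke. Calibrating noise to variance in adaptive data analysis. \emph{COLT}, 2018.
\bibitem{FFGM07} P. Flajolet, \'E. Fusy, O. Gandouet, and F. Meunier. HyperLogLog: The analysis of a near-optimal cardinality estimation algorithm. \emph{AofA}, 2007.
\bibitem{FM85} P. Flajolet and G. N. Martin. Probabilistic counting algorithms for data base applications. \emph{J. Comput. Syst. Sci.}, 31, 1985.
\bibitem{GW01} B. G\"artner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.}, 25, 2001.
\bibitem{GLL26} E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
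\bibitem{H60} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56, 1960.
\bibitem{HKMMS20} A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, and U. Stemmer. Adversarially robust streaming algorithms via differential privacy. \emph{NeurIPS}, 2020.
\bibitem{HT52} D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. \emph{J. Amer. Statist. Assoc.}, 47, 1952.
\bibitem{LM25} G. Last and I. Molchanov. Poisson hulls. \emph{Bernoulli}, 31, 2025.
\bibitem{OS07} R. O'Donnell and R. A. Servedio. Learning monotone decision trees in polynomial time. \emph{SIAM J. Comput.}, 37, 2007.
\bibitem{RT20} P. Reviriego and D. Ting. Security of HyperLogLog (HLL) cardinality estimation: Vulnerabilities and protection. \emph{IEEE Commun. Lett.}, 24, 2020.
\bibitem{SU15} T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. \emph{COLT}, 2015.
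\bibitem{SU16} T. Steinke and J. Ullman. Between pure and approximate differential privacy. \emph{J. Privacy and Confidentiality}, 7, 2016.
\end{thebibliography}

\appendix

\section{Analysis of the Single-Batch Attack}\label{expose:app}

In Appendices~\ref{expose:app} and~\ref{mw:app}, $\E_t$ and $\Pr_t$ are conditioned on $\rho$ and on the complete history of both parties before round $t$.

\subsection{Preliminaries}

\begin{lemma}[Score identity]\label{score:lem}
Let $\theta$ be uniform on an interval of length $2\Theta$. Let $V$ take finitely many values, with probabilities $p_\theta(V)$ that are positive and smooth in $\theta$. Let $a$ be a randomized function of $V$, and let $Z=[a-\theta]_M$. Then
\[
\Big|\,\E\big[Z\,\partial_\theta\ln p_\theta(V)\big]-\Pr[|Z|<M]\,\Big|\le M/\Theta .
\]
\end{lemma}
\begin{proof}
The function $\theta\mapsto\E[Z\mid\theta]=\sum_Vp_\theta(V)\,\E\big[[a-\theta]_M\mid V\big]$ is Lipschitz. Almost everywhere, its derivative is $\E[Z\,\partial_\theta\ln p_\theta(V)\mid\theta]-\Pr[|Z|<M\mid\theta]$. The function takes values in $[-M,M]$, so the average of its derivative is at most $M/\Theta$ in absolute value.
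\end{proof}

For a fixed sampling map, let $J_x(U):=\one[x\in S(U\cup\{x\})]$. This indicator does not depend on whether $x\in U$, and it is nonincreasing in $U$ by~\eqref{heredity:eq}. By~\eqref{sandwich:eq}, $J_x(U)=0$ exactly when $S(U\cup\{x\})=S(U\setminus\{x\})$. Let $\ell_x(q):=\E J_x(U)$ for $U$ sampled at rate $q$. It is nonincreasing in $q$.

\begin{lemma}[Influence and variance]\label{visible:lem}
Let $U$ be sampled at rate $q\in(0,1)$.
\begin{itemize}
\item[(a)] $\sum_x\ell_x(q)\le k/q$ and $\sum_x\sqrt{\ell_x(q)}\le2k/q$.
\item[(b)] The variables $s_xJ_x(U)$ are orthogonal, with second moments $\ell_x(q)/(q(1-q))$.
\item[(c)] For every bounded randomized function $Z$ of $S(U)$ and every $Y\subseteq N$,
\[
\Big(\sum_{x\in Y}\E[Zs_x]\Big)^2\le\frac{\E[Z^2]}{q(1-q)}\sum_{x\in Y}\ell_x(q).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $q\sum_x\ell_x(q)=\E|S(U)|\le k$. Write $U=U'\cup U''$ for independent samples at rate $q'=1-\sqrt{1-q}\ge q/2$. Then $J_x(U)\le J_x(U')J_x(U'')$, so $\sqrt{\ell_x(q)}\le\ell_x(q')$. Now apply the first bound at rate $q'$.

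(b) The second moment follows from the independence of $s_x$ and $J_x$. For $x\ne y$, condition on $V=U\setminus\{x,y\}$. Then $s_xJ_y$ depends only on the membership of $x$, and $s_yJ_x$ only on that of $y$. The conditional mean of their product is
\[
\big(J_y(V\cup\{x\})-J_y(V)\big)\big(J_x(V\cup\{y\})-J_x(V)\big).
\]
If both factors are nonzero, then neither $x$ nor $y$ is in $S(V\cup\{x,y\})$, while $x\in S(V\cup\{x\})$. This contradicts~\eqref{sandwich:eq}.

(c) When $J_x=0$, the sketch does not depend on the membership of $x$. Hence $\E[Zs_x]=\E[Zs_xJ_x]$. Sum over $Y$ and apply Cauchy--Schwarz and (b).
\end{proof}

\subsection{Proof of Theorem~\ref{expose:thm}}

\paragraph{The size of the pool.}
Fix $\rho$. For $H$ sampled at rate $\delta$,
\[
\sum_xs_xJ_x(H)=\frac{|S(H)|}{\delta}-\frac{|P(H)|}{1-\delta}.
\]
By Lemma~\ref{visible:lem}(a,b), this sum has second moment $O(k)$. Since $|S(H)|\le k\le K$,
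\begin{equation}\label{poolsize:eq}
\E|P(H)|^2=O(K^2),\qquad \Pr\big[\delta|P(H)|>k+\delta K\big]=o(1).
\end{equation}
This proves the theorem when $\ka<\delta K$. From now on, $1/K\le\epsilon^2\le1/(\delta K)$.

\paragraph{Average influences.}
Write $\ell_x:=\ell_x(\delta)$, and define the random variables
\[
c_x:=\frac1{r_1}\sum_t\E_t[Z_ts_{t,x}],\qquad v:=\frac1{r_1}\sum_t\E_t[Z_t^2]\le\epsilon^2 .
\]
In every execution and for every $Y\subseteq N$,
\begin{equation}\label{three:eq}
c(N)\ge1-\frac v{\epsilon^2}-\frac{2\epsilon}{\delta^2},\qquad
c(Y)^2\le\frac{v\,\ell(Y)}{\delta(1-\delta)},\qquad
\sum_xc_x^2\le\frac v{\delta(1-\delta)} .
\end{equation}
The first inequality follows from Lemma~\ref{score:lem} with $\theta=q$, since $\partial_q\ln p_q(U)=\sum_xs_x$ and $\Pr_t[|Z_t|=\epsilon]\le\E_t[Z_t^2]/\epsilon^2$. For fixed $t$ and $q$, the second is Lemma~\ref{visible:lem}(c), and the third is Bessel's inequality for the orthogonal variables $s_x$. Here we use $\ell_x(q)\le\ell_x$ and $q(1-q)\ge\delta(1-\delta)$. Jensen's inequality lets us average both over $q$ and $t$.

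We have $|Z_t|\le\big|a_t-|U_t|\big|/n+\big||U_t|/n-q\big|$. The second term has second moment at most $1/n=o(\epsilon^2)$. The queries are non-adaptive, so~\eqref{acc:eq} gives $\E v\le(1+o(1))(1+\delta)^2\delta^2\epsilon^2$. By Markov's inequality, the event
\[
\mathcal G:=\{v\le(1+\delta)^4\delta^2\epsilon^2\}
\]
has probability at least $\delta$. On $\mathcal G$, the bounds~\eqref{three:eq} give
\begin{equation}\label{onG:eq}
c(N)\ge1-\delta,\qquad c(Y)^2\le(1+O(\delta))\,\delta\epsilon^2\ell(Y)\quad\text{for all }Y\subseteq N.
\end{equation}

\paragraph{The exposed keys.}
The difference $C_x-c_x$ is an average of martingale differences. For every $\rho$ and $x$,
\begin{equation}\label{est:eq}
\E\big[(C_x-c_x)^2\mid\rho\big]=O(\epsilon^2/r)=o(1/K^2).
\end{equation}
By~\eqref{three:eq}, only $O(K)$ keys have $c_x\ge\delta^5/(2K)$. By~\eqref{est:eq}, the expected number of other keys in $X$ is $o(n)$. So $|X|\le\delta n$ w.h.p.

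Let $F=\{x:\ell_x<\delta^6\}$, a set determined by $\rho$. Lemma~\ref{visible:lem}(a) gives $\ell(F)\le2\delta^2K$ and $|N\setminus F|\le2K/\delta^4$. On $\mathcal G$, we get $c(F\setminus X)\le O(\delta)$ from~\eqref{onG:eq} and $\epsilon^2K\le1/\delta$. For the remaining unexposed keys, \eqref{est:eq} gives
\[
c\big(N\setminus(F\cup X)\big)\le\sum_{x\notin F}\Big(\frac{\delta^5}K+|C_x-c_x|\Big)\le2\delta+o_P(1).
\]
So with probability at least $\delta-o(1)$, the event $\mathcal G$ holds, $|X|\le\delta n$, and $c(X)\ge1-O(\delta)$. Then~\eqref{onG:eq} with $Y=X$ gives
\begin{equation}\label{exposed:eq}
\delta\,\ell(X)\ge(1-O(\delta))\ka .
\end{equation}

\paragraph{The unexposed part of the pool.}
Fix $\rho$ and $X$ that satisfy~\eqref{exposed:eq}, and sample $H$. Let $B:=(1-\delta)^2\delta\,\ell(X)$, and consider the events
\[
\mathcal E_1=\{\delta|P(H)\cap X|\ge B\},\qquad \mathcal E_2=\{\delta|P(H)\setminus X|>k+\delta K-B\}.
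\]
We have $\E|P(H)\cap X|=(1-\delta)\ell(X)=\Omega(K)$. The Paley--Zygmund inequality and~\eqref{poolsize:eq} therefore give $\Pr[\mathcal E_1]=\Omega(1)$. Both events are decreasing in $H$. Harris's inequality~\cite{H60} states that decreasing events are positively correlated under a product measure. Hence
\[
\Pr[\mathcal E_1]\Pr[\mathcal E_2]\le\Pr[\mathcal E_1\cap\mathcal E_2]\le\Pr\big[\delta|P(H)|>k+\delta K\big]=o(1).
\]
So $\Pr[\mathcal E_2]=o(1)$. Since $B\ge(1-O(\delta))\ka$, the theorem follows.\qed

\section{Analysis of the Adaptive Attack}\label{mw:app}

\subsection{Proof of Theorem~\ref{mw:thm}}

Let $T$ be the last round of Algorithm~\ref{mw:alg}, and let $w^t$ be the weights after round $t$. All processes are stopped at $T$. While the algorithm runs, $w(R)=\Theta(A)$, and so $|p_x-\frac12|=O(\alpha W)=o(1)$. Given the history and $\theta$, the scores are independent and centered, with variance $4+o(1)$. Also $|\beta Z_ts_x|=O(\beta M)=o(1)$, so the weights stay nonnegative.

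For $Y\subseteq R$, let $d_t(Y):=\beta Z_t\sum_{x\in Y}w_x^{t-1}s_{t,x}$. Then
\begin{equation}\label{balance:eq}
w^t(Y)=|Y|-\sum_{i\le t}d_i(Y)-(\text{weight discarded from $Y$ by round $t$}).
\end{equation}

\paragraph{Drift.}
Given the history and $\theta$, the score of a key outside $P$ is independent of $Z_t$. Thus $\E_td_t(R\setminus P)=0$. For $P$, apply Lemma~\ref{score:lem} to $V=U\cap P$. Here $\partial_\theta\ln p_\theta(V)=\frac A{w(R)}\sum_{x\in P}w_xs_x$, and so
\begin{equation}\label{drift:eq}
\E_td_t(P)=\frac{\beta\,w^{t-1}(R)}A\,g_t,\qquad\text{where }\ \big|g_t-\Pr\nolimits_t[|Z_t|<M]\big|\le\delta .
\end{equation}
In particular, $\sum_t|\E_td_t(P)|=O(\kr)$. By~\eqref{balance:eq}, $\E w^t(P)=O(\kr)$ and $\E w^t(R\setminus P)\le m$.

\paragraph{Fluctuations.}
Since $|Z_t|\le M$ and $w_x\le W$, we have $\E_t[d_t(Y)^2]\le5\beta^2M^2W\,w^{t-1}(Y)$. Moreover, $r\beta^2M^2W=O(\Lambda\alpha^{\delta-1})=o(\kr)$. Doob's maximal inequality gives
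\begin{equation}\label{fluct:eq}
\max_t\Big|\sum_{i\le t}\big(d_i(P)-\E_id_i(P)\big)\Big|=o_P(\kr),\qquad
\max_t\Big|\sum_{i\le t}d_i(R\setminus P)\Big|=o_P(m).
\end{equation}

\paragraph{Discarded weight.}
Fix $x\in R\setminus P$. Let $\tilde w^t$ be its weight, frozen at the first value above $W$ instead of being reset. By Taylor's theorem and the independence of $s_x$ and $Z_t$,
\[
\E_t\big[(1-\beta Z_ts_x)^{1+\delta}\mid\theta,Z_t\big]\le e^{\chi Z_t^2},\qquad \chi=(2+o(1))\,\delta(1+\delta)\beta^2 .
\]
So $(\tilde w^t)^{1+\delta}\exp(-\chi\sum_{i\le t}Z_i^2)$ is a supermartingale. The stopping rule ensures $\sum_{i\le T}Z_i^2\le(1+\delta)r\alpha^2+M^2$. We have $\beta^2r\alpha^2=(1-2\delta)^2\Lambda/2$ and $(1+\delta)(1-2\delta)\le1-\delta$. The expected weight discarded from $x$ is therefore at most
\[
W^{-\delta}\,\E(\tilde w^T)^{1+\delta}\le\exp\Big(-\delta(1-\delta)\Lambda+(1+o(1))\,\delta(1-\delta)^2\Lambda\Big)=o(1).
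\]
By Markov's inequality, the total weight discarded from $R\setminus P$ is $o_P(m)$. Since $\kr=o(m)$, equations~\eqref{balance:eq}--\eqref{fluct:eq} now give
\begin{equation}\label{total:eq}
\max_t|w^t(R)-m|=o_P(m).
\end{equation}
In particular, w.h.p.\ the second stopping condition is never met.

\paragraph{The errors accumulate.}
Consider executions in which neither stopping condition is met, so $T=r-\lceil\delta r\rceil$. At most $(1+\delta)r\alpha^2/M^2\le2\delta^2r$ rounds have $|Z_t|=M$. The number of these rounds differs from $\sum_t\Pr_t[|Z_t|=M]$ by a martingale of variance at most $r$. So, outside an event of probability $o(1)$,
\[
\sum_tg_t\ge(1-\delta)T-2\delta^2r-o(r)\ge(1-3\delta)r .
\]
Combining~\eqref{balance:eq}--\eqref{total:eq}, we obtain
\[
w^T(P)\le|P|-(1-2\delta)(1-3\delta)\frac{\kr m}A+o_P(\kr)\le-\delta\,\frac{\kr m}A+o_P(\kr).
\]
Weights are nonnegative, so these executions have probability $o(1)$. Thus w.h.p.\ $\sum_tZ_t^2\ge(1+\delta)r\alpha^2$.

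Finally, given the history and $\theta_t$, the size $|U_t|$ has mean $|H|+m/2+\theta_tA$ and variance at most $m/4$. Therefore $|Z_t|\le\big|a_t-|U_t|\big|/A+\zeta_t$, where $\E\zeta_t^2\le1/m=o(\alpha^2)$ by~\eqref{regime:eq}. By the triangle inequality in $\ell_2$, w.h.p.\ $\sum_t(a_t-|U_t|)^2/A^2>r\alpha^2$. All queries have $|U_t|\le A$ and w.h.p.\ none is empty, which completes the proof.\qed

\subsection{Proof of Theorem~\ref{composable:thm}}\label{composable:app}

Let $k=\lfloor(1-\gamma)\kr\rfloor$. Equation~\eqref{pool:eq} and the monotonicity of the pool use only composability. It suffices to show that w.h.p.\ $\delta|P(H)|\le(1-\gamma/2)\kr$ for $H$ sampled at rate $\delta$. The argument following~\eqref{residual:eq} then applies with $X=\emptyset$.

Order $N$ at random, and let $H_j$ be its first $j$ keys. Put $h=\lfloor(1-\delta)\delta n\rfloor$. We may take $H$ to be a prefix of independent binomial length, so that w.h.p.\ $H\supseteq H_h$. Let $I_j$ indicate that $S(H_j)\ne S(H_{j-1})$. Let $I$ be the sum of $I_j$ over the $d=\Theta(n)$ indices $j\in((1-\delta)h,h]$.

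Reveal the order backwards. Given $H_j$, fix a subset of at most $k$ keys with the same sketch. By composability, every set between this subset and $H_j$ has that sketch. So $I_j=1$ requires the $j$th key to lie in the subset, which has conditional probability at most $k/j$. If we reveal the order forwards instead, the conditional probability that $I_j=1$ is $|P(H_{j-1})|/(n-j+1)\ge|P(H_h)|/n$. In each direction, $I$ differs from the sum of the conditional probabilities by a martingale of variance at most $\E I=O(k)$. Hence
\[
\frac{d\,|P(H_h)|}n\le\frac{d\,k}{(1-\delta)h}+o_P(k).
\]
So w.h.p.\ $\delta|P(H)|\le(1+O(\delta))k\le(1-\gamma/2)\kr$.\qed

\section{Analysis of the Query Response Algorithm}\label{qr:app}

We use the following standard consequence of data processing for relative entropy. If an event $\mathcal E$ concerning a pair $(Y,Y')$ has probability at most $p<1$ under the product of the marginals, then under the joint distribution
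\begin{equation}\label{info:eq}
\Pr[\mathcal E]\le\frac{I(Y;Y')+\ln2}{\ln(1/p)} .
\end{equation}

\subsection{Proof of Lemma~\ref{scale:lem}}

For $j\in\mathbb Z$, let $x_j=e^{j\delta/8}$, and let $f_j$ be the fraction of the $k_0$ minima that are at most $x_j$. For a fixed query $U$, its mean is $\bar f_j=1-e^{-|U|x_j}$. Let $j^*$ be the index with $|U|x_{j^*}/\ln2\in[e^{-\delta/16},e^{\delta/16})$. There is a constant $c=c(\delta)\in(0,1/4)$ such that $\bar f_{j^*-1}\le\frac12-2c$ and $\bar f_{j^*+1}\ge\frac12+2c$.

The rule draws a fresh $\zeta\in[\frac12-c,\frac12+c]$ with distribution function
\[
F(y)=\sin^2\Big(\frac{\pi(y-1/2+c)}{4c}\Big)
\]
on this interval. It takes the least $j$ with $f_j\ge\zeta$ and returns $\tau=\kappa e^{\delta/16}x_j/\ln2$. The idealized rule takes $j=j^*$ if $f_{j^*}\ge\zeta$ and $j=j^*+1$ otherwise. It always has $\tau|U|/\kappa\in[1,e^{\delta/4}]\subseteq[1,1+\delta]$. The two rules agree unless $|f_j-\bar f_j|\ge c$ for some $j\in\{j^*-1,j^*+1\}$.

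Let $\cT$ be the transcript of an attacker with the idealized rule, and let $h=(h_1,\ldots,h_{k_0})$ be the hash functions. By independence, $I(h;\cT)\le\sum_iI(h_i;\cT\mid h_{-i})$. Fix $i$. In a given round, let $F'$ be the value of $F$ at $f_{j^*}$ with the contribution of register $i$ omitted, and let $\tilde F=(1-2k_0^{-2})F'+k_0^{-2}$. Both $\sqrt F$ and $\sqrt{1-F}$ are $O(1)$-Lipschitz on $\mathbb R$. With $\phi=F'(1-F')$, we therefore have
\[
|F(f_{j^*})-\tilde F|=O\big(\sqrt\phi/k_0+k_0^{-2}\big),\qquad \tilde F(1-\tilde F)=\Omega\big(\phi+k_0^{-2}\big).
\]
So the $\chi^2$ divergence of $\mathsf{Bern}[F(f_{j^*})]$ from $\mathsf{Bern}[\tilde F]$ is $O(k_0^{-2})$, and the same holds for the relative entropy. The transcript generated using $\tilde F$ does not depend on $h_i$. The chain rule gives $I(h_i;\cT\mid h_{-i})=O(r/k_0^2)$, and so $I(h;\cT)=O(r/k_0)=o(k_0)$.

For independent $h$ and $\cT$, Hoeffding's inequality bounds the probability of a deviation in some round by $4re^{-2c^2k_0}=e^{-\Omega(k_0)}$. Part (a) follows from~\eqref{info:eq}.

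For (b), at least $k_0/4$ minima are at most the selected $x_j$, and $\tau\ge\kappa x_j$. For a fixed query and $y\in(0,1)$, a union bound gives $\Pr[\tau|U|/\kappa\le y]\le2^{k_0}y^{k_0/4}=(16y)^{k_0/4}$. This bounds the fourth moment.\qed

\subsection{Likelihood Ratios}

By Lemma~\ref{scale:lem}(a), we may use the idealized thresholds and regard them as chosen by the attacker. We also show the attacker the unclipped values $y_t$, and we fix all randomness other than the Poisson processes and the $G_t$. Then $Q_t$ is determined by $\cT_{t-1}:=(y_1,\ldots,y_{t-1})$, and $\kappa\le\mu(Q_t)\le(1+\delta)\kappa$. We analyze the process in which $\langle\xi,u_t\rangle$ is always evaluated exactly. In Section~\ref{finish:app} we show that w.h.p.\ it coincides with Algorithm~\ref{qr:alg}.

By Bayes' rule, $\E[\xi_z\mid\cT_t]=\mu_z\pi_t(z)$, so $\pi_t(z)$ is a martingale. Poisson counts satisfy $\E[\xi_zf(\xi)]=\mu_z\E f(\xi+\one_z)$. Applying this in~\eqref{posterior:eq} gives
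\begin{equation}\label{L:eq}
\pi_t(z)=\E[L_t(z)\mid\cT_t],\qquad L_t(z):=\frac{\mathcal L_t(\xi+\one_z)}{\mathcal L_t(\xi)}=\prod_{i\le t}e^{v_iG_i-v_i^2/2},\qquad v_i:=\frac{u_i(z)}\sigma .
\end{equation}
The process $L_t(z)$ is a martingale for the filtration generated by $\xi$ and $G_1,\ldots,G_t$.

Let $\lambda:=2(1+5\delta)\Lambda$ and $V_t(z):=\sum_{i\le t}b_i(z)^2/\sigma^2$. A cell has $|b_i(z)|=1$ in at most $\lceil\delta r\rceil$ rounds, and $|b_i(z)|\le1/2$ in all others. Also $\mu(D_i)\le2\kappa/\delta$, so $\sum_z\mu_zb_i(z)^2=O(\kappa)$. Therefore
\begin{equation}\label{V:eq}
V_r(z)\le\frac{(1+5\delta)r}{4\sigma^2}=\frac1\lambda,\qquad \sum_z\mu_zV_r(z)=O\Big(\frac{\kappa r}{\sigma^2}\Big)=O\Big(\frac\kappa\lambda\Big).
\end{equation}

\subsection{The Bias}

Call a cell \emph{lost} if $\pi_t(z)<\delta$ for some $t\le r$. The next lemma controls one step of $L_t(z)$ when only its conditional mean is known.

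\begin{lemma}[One step]\label{step:lem}
Let $Y\ge0$ have mean $y$, and let $R=e^{vG-v^2/2}$ for an independent $G\sim\mathcal N(0,1)$. If $y\to\infty$ and $vy\to0$, then uniformly over the distribution of $Y$,
\[
\E e^{-YR}\le\Big(1+\big(\tfrac12+o(1)\big)v^2y^2\Big)\,\E e^{-Y}.
\]
\end{lemma}
\begin{proof}
Let $\varphi(\theta)=\E e^{-\theta Y}$ for $\theta>0$. By Jensen's inequality, $\varphi(\theta)\ge e^{-\theta y}$. The function $g(x)=x(1-\ln x)^2$ is concave on $(0,1]$, since $g''(x)=2\ln(x)/x$. Thus
\[
\varphi''(\theta)\le\theta^{-2}\,\E g(e^{-\theta Y})\le\theta^{-2}g(\varphi(\theta))\le(y+1/\theta)^2\varphi(\theta).
\]
As $\varphi$ is log-convex and nonincreasing, $-y\le(\ln\varphi)'\le0$. Put $X=|\ln R|$. For $\theta$ between $1$ and $R$, we get $\varphi(\theta)\le e^{yX}\varphi(1)$ and $y+1/\theta\le(y+1)e^X$. Also $|R-1|\le Xe^X$ and $\E R=1$. Taylor's theorem now gives
\[
\E\varphi(R)-\varphi(1)\le\tfrac12(y+1)^2\varphi(1)\,\E\big[X^2e^{(y+4)X}\big].
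\]
Since $X=|v|\,|G-v/2|$ and $vy\to0$, the last expectation is $(1+o(1))v^2$.
\end{proof}

\begin{lemma}[Lost cells]\label{lost:lem}
The expected total measure of the lost cells is $o(\sigma)$.
\end{lemma}
\begin{proof}
Fix a cell $z$ and omit it from the notation. Let $T$ be the first $t$ with $\pi_t<\delta$, or $r$ if there is none. For $t\le T$, apply Lemma~\ref{step:lem} conditionally on $\cT_{t-1}$, with $Y=\lambda L_{t-1}$ and $v=v_t$. Here $y=\lambda\pi_{t-1}\ge\lambda\delta\to\infty$, and $|vy|=\lambda|b_t|/\sigma=O(\sqrt{\Lambda/r})\to0$. It follows that
\[
\E[e^{-\lambda L_t}\mid\cT_t]\cdot\exp\big(\lambda-(\tfrac12+\delta)\lambda^2V_t\big),
\]
stopped at $T$, is a supermartingale that starts at $1$. The first factor is at least $e^{-\lambda\pi_t}$ by~\eqref{L:eq} and Jensen's inequality. So the variable
\[
\Psi:=\lambda(1-\pi_T)-(\tfrac12+\delta)\lambda^2V_T
\]
satisfies $\E e^\Psi\le1$. Since $\E\pi_T=1$, we obtain $\E[e^\Psi-1-\Psi]\le\lambda^2\E V_r$.

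The quantity $e^\Psi-1-\Psi$ is always nonnegative. If the cell is lost, then $\Psi\ge(\frac12-2\delta)\lambda$ by~\eqref{V:eq}. Thus
\[
\Pr[z\text{ is lost}]\le2\lambda^2e^{-(1/2-2\delta)\lambda}\,\E V_r(z).
\]
Multiply by $\mu_z$ and sum using~\eqref{V:eq}. The result is $O(\lambda\kappa)\,\alpha^{(1-4\delta)(1+5\delta)}$. For small $\delta$ the exponent exceeds $1$, so this is $o(\alpha\kappa)=o(\sigma)$.
\end{proof}

\subsection{The Variance}

Let $\Delta_t:=\langle\xi,u_t\rangle-\E[\langle\xi,u_t\rangle\mid\cT_{t-1}]$ and $\nu:=\frac1r\sum_t\E\Delta_t^2$. There are finitely many cells, so $\nu<\infty$.

\begin{lemma}[Average variance]\label{var:lem}
$\nu=O(\kappa)=o(\sigma^2)$.
\end{lemma}
\begin{proof}
Fix a cell. By~\eqref{V:eq}, $\sum_tv_t^2\le V_r/\delta^2=o(1)$, and in particular $\E L_r^2<\infty$. We have
\[
\E(L_r-1)^2=\sum_t\E\big[L_{t-1}^2(e^{v_t^2}-1)\big]\le\frac4{\delta^2}\,\E V_r+o(1)\cdot\E\max_t(L_t-1)^2 .
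\]
By Doob's inequality, the last term can be absorbed into the left side. So $\E(\pi_r-1)^2\le\E(L_r-1)^2=O(\E V_r)$. The increments of $\pi_t$ are orthogonal, and~\eqref{V:eq} gives
\[
\sum_t\sum_z\mu_z\,\E\big(\pi_t(z)-\pi_{t-1}(z)\big)^2=O(\kappa r/\sigma^2).
\]
Let
\[
\hat\Delta_t:=\E[\Delta_t\mid\cT_t]=\sum_z\mu_zu_t(z)\big(\pi_t(z)-\pi_{t-1}(z)\big).
\]
Since $\sum_z\mu_zu_t(z)^2=O(\kappa)$, Cauchy--Schwarz yields $\frac1r\sum_t\E\hat\Delta_t^2=O(\kappa^2/\sigma^2)$.

The variable $\Delta_t+\sigma G_t=y_t-\E[y_t\mid\cT_{t-1}]$ is determined by $\cT_t$, and $G_t$ is independent of $\Delta_t$. Hence
\[
\E\Delta_t^2=\E\big[\Delta_t(\Delta_t+\sigma G_t)\big]=\E\big[\hat\Delta_t(\Delta_t+\sigma G_t)\big].
\]
Averaging over $t$ and applying Cauchy--Schwarz again gives $\nu^2\le O(\kappa^2/\sigma^2)\,(\nu+\sigma^2)$. By~\eqref{regime:eq}, $\sigma^2/\kappa=\Theta(\alpha^2\kr)\to\infty$. So $\nu^2=O(\kappa\nu+\kappa^2)$, and the lemma follows.
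\end{proof}

\subsection{Proof of Theorem~\ref{qr:thm}}\label{finish:app}

Since $\sum_z\mu_zb_t(z)=\mu(Q_t)-\frac12\mu(D_t)$,
\[
y_t-\mu(Q_t)=\sigma G_t+\Delta_t-\sum_z\mu_zb_t(z)\Big(1-\frac{\pi_{t-1}(z)}{\max\{\pi_{t-1}(z),\delta\}}\Big).
\]
In every round, the last sum is at most the measure of the lost cells in absolute value. This measure is $o_P(\sigma)$ by Lemma~\ref{lost:lem}. The root mean square of the $\Delta_t$ is $o_P(\sigma)$ by Lemma~\ref{var:lem}, and that of the $\sigma G_t$ is $(1+o_P(1))\sigma$. Clipping does not increase the error, so the relative error in round $t$ is at most $|y_t-\mu(Q_t)|/\kappa$. The root mean squared relative error is therefore at most $(1+o_P(1))\sigma/\kappa=(1+o_P(1))\alpha/(1+\delta)$.

It remains to show that the sketch suffices to evaluate $y_t$. Compare the law of $y_t$ given $\xi$ and $\cT_{t-1}$ with the Gaussian of mean $\E[y_t\mid\cT_{t-1}]$ and variance $\sigma^2$. The relative entropy is $\Delta_t^2/(2\sigma^2)$. By the chain rule and Lemma~\ref{var:lem},
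\[
I(\xi;\cT_r)\le\frac{r\nu}{2\sigma^2}=O(\kappa/\Lambda)=o(\kappa).
\]
If $\xi$ and $\cT_r$ were independent, then given $\cT_r$ each $\xi(Q_t)$ would be Poisson with mean at most $(1+\delta)\kappa$. The probability that one of them exceeds $k_2\ge(1+2\delta)\kappa$ would be at most $re^{-\Omega(\kappa)}=e^{-\Omega(\kappa)}$. By~\eqref{info:eq}, w.h.p.\ $\xi(Q_t)\le k_2$ for all $t$ in the process we analyzed. On this event, Algorithm~\ref{qr:alg} evaluates every inner product exactly and produces the same answers.\qed

\end{document}
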